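\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dL}{\dot{\mathcal{L}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of efficiency for partially linear additive Cox models
under shape restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotonicity and convexity constraints allow a partially linear additive Cox
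model to be fitted without tuning parameters. The main theorem of
\citet{LLQ} states that the resulting estimator of the linear effect is
asymptotically normal and semiparametrically efficient. We give a short proof
under the same assumptions. It compares the estimator with deterministic
perturbations of the true parameter, so that concavity of the log partial
likelihood yields the efficient score equation for all four shapes at once.
No use is made of uniform consistency, of sharp or componentwise convergence
rates, or of the jumps and knots of the fitted functions. The proof places no
bound on the parameter space and applies to every approximate maximizer.
\end{abstract}

\section{Introduction}

A covariate effect is often known to be monotone, convex or concave, and such
knowledge can take the place of a smoothing parameter.
\citet{GJ} survey this approach, and \citet{CS} develop it for generalized
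additive models. For a survival time $T$ with covariates
$(X,Z)\in\R^d\times[0,1]^p$, a natural setting is the partially linear
additive Cox model
\begin{equation}\label{model}
\lambda_T(t\mid x,z)=\lambda(t)\exp\{\beta^\top x+g(z)\},
\qquad g(z)=\sum_{j=1}^p g_j(z_{(j)}).
\end{equation}
\citet{Huang99} computed the information bound for $\beta$ and attained it with
splines. \citet{Deng} instead prescribed a shape for each $g_j$, and obtained an
algorithm and a consistency result for the shape-restricted maximum partial
likelihood estimator (SMPLE). Its asymptotic normality and efficiency are the
content of Theorem~3 of \citet{LLQ}.

The difficulty in that theorem is that the fitted functions lie on the boundary
of the constraint set. They cannot be moved freely in the least favourable
direction, so the efficient score equation is not automatic. The usual remedy
is to approximate that direction by one adapted to the fitted function; see
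\citet{Huang02} and \citet{Cheng} for monotone functions and \citet{KPS} for
convex ones. As described in their main text, on which our comparison is
based, \citet{LLQ} proceed from uniform consistency to convergence rates, and
then treat the monotone and the convex or concave components separately, the
latter by piecewise linear approximation.

This paper simplifies the proof in two ways. First, we perturb the true
parameter, which has room to move, and use only the fact that the estimator
cannot be improved by moving towards the perturbed point. Concavity then bounds
the efficient score by a multiple of the log likelihood ratio. Second, we
linearize the score on the whole set of parameters that fit about as well as
the truth or better. The remainder is bounded by a Bregman divergence which the
likelihood itself controls, so no consistency step is needed. Logarithmic
factors are harmless here, and a counting argument disposes of large function
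values.

The idea of perturbing the truth is not new. \citet{Nickl} used it for density
estimation over Sobolev balls and \citet{Sohl} for the Grenander estimator,
and \citet{vdG97} earlier used convex combinations of the estimator and the
truth in mixture models. Our remainder bound is in the spirit of \citet{Bach}
and \citet{HSYYZ}, and localization by convexity is classical \citep{HP}. From
empirical process theory we import two entropy bounds and one maximal
inequality, all stated in Section~\ref{pf-ep}.

Section~\ref{sec-method} fixes the notation and defines the estimator.
Section~\ref{sec-rate} gives a crude rate of convergence,
Section~\ref{sec-normal} gives the main theorem, and Section~\ref{sec-con}
concludes. Complete proofs are in the supplementary material that follows.

\section{Methodology}\label{sec-method}

\subsection{Data and model assumptions}

Let $C$ be the censoring time, $Y=\min(T,C)$, $\Delta=\one(T\le C)$ and
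$U=(X,Z)$. The data are $n$ independent copies of $(U,Y,\Delta)$, with law $P$
and empirical measure $\Pn$. Model \eqref{model} holds with parameter
$\eta_0=(\beta_0,g_0)$ and cumulative baseline hazard $\Lambda_0$.

Each index $j$ is assigned one of four shapes: increasing, decreasing, convex
or concave. Let $\cG$ be the convex cone of additive functions whose components
$g_j:[0,1]\to\R$ have the assigned shapes, and assume $g_0\in\cG$. Every member
of $\cG$ is bounded, although not uniformly. We do not centre the components,
since constants cancel from the partial likelihood. Put $\rho=1$ if some
assigned shape is monotone, and $\rho=1/2$ otherwise.

The letters $c$ and $K$ denote positive constants that do not depend on $n$ or
$\eta$ and may change from line to line. We take $n$ large throughout, and
``with high probability'' means on events whose probability tends to one.

\subsection{SMPLE}

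For $\eta=(\beta,g)$ write $R_\eta(U)=\beta^\top X+g(Z)$, $R_0=R_{\eta_0}$ and
\[
L_n(\eta)=\frac1n\sum_{m=1}^n\Delta_m
\Big\{R_\eta(U_m)-\log\sum_{i:\,Y_i\ge Y_m}e^{R_\eta(U_i)}\Big\}.
\]
This function is concave and nonpositive. By an SMPLE we mean any estimator
$\hat\eta=(\hat\beta,\hat g)\in\R^d\times\cG$ such that
\begin{equation}\label{smple}
L_n(\hat\eta)\ge\sup_{\R^d\times\cG}L_n-o_p(n^{-1}).
\end{equation}
This covers the exact maximizer of \citet{LLQ} whenever it exists. It also
covers any $\hat\beta$ that maximizes the profile $\sup_gL_n(\beta,g)$.

\begin{remark}\label{rem}
Some tolerance in \eqref{smple} is necessary. Suppose that the first shape is
increasing or concave. Under the assumptions below, with probability bounded
away from zero, the sample contains a failure and the subject with the smallest
$Z_{(1)}$ is censored at the end of the study. Let $z_*$ be the second smallest
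value of $Z_{(1)}$. For every $s>0$, subtracting $s(z_*-z)_+$ from $g_1(z)$
preserves its shape and strictly increases $L_n$. Thus the supremum need not be
attained, and \eqref{smple} gives no bound on $\|\hat g\|_\infty$.
\end{remark}

It is convenient to work with $f_\eta=R_\eta-R_0$. For bounded functions $f,v$
of $U$, let $\pi_t^fv$ be the mean of $v(U_i)$ over the risk set
$\{i:Y_i\ge t\}$, with weights proportional to $e^{R_0(U_i)+f(U_i)}$; set it to
zero if the risk set is empty. Write $\pi_t=\pi_t^0$, whose population version
is
\[
\Pi_tv=\frac{\E\{\one(Y\ge t)e^{R_0(U)}v(U)\}}{\E\{\one(Y\ge t)e^{R_0(U)}\}}.
\]
The log likelihood ratio and its derivative in the direction $v$ are
\[
\cL(f)=\Pn\Delta\{f(U)-\log\pi_Ye^f\},\qquad
\dL(f;v)=\Pn\Delta\{v(U)-\pi_Y^fv\}.
\]
In particular $\cL(f_\eta)=L_n(\eta)-L_n(\eta_0)$. The score at the truth, the
Bregman divergence, and the observed and expected information forms are
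\begin{align*}
S(v)&=\dL(0;v), & B(f)&=S(f)-\cL(f)\ge0,\\
Q(f,v)&=\Pn\{\Delta\,\cov_{\pi_Y}(f,v)\}, &
Q_0(f,v)&=\E\{\Delta\,\cov_{\Pi_Y}(f,v)\}.
\end{align*}
Put $\|f\|_0=Q_0(f,f)^{1/2}$. Vector-valued $v$ are treated coordinatewise.

\section{Rate of convergence}\label{sec-rate}

Our assumptions are those of \citet{LLQ}, with the same numbering.

\begin{assumption}\label{a1}
(i) $Y\in[0,\tau]$. (ii) $T$ and $C$ are conditionally independent given $U$.
(iii) $\Lambda_0(\tau)<\infty$ and $\pr(C\ge\tau\mid U)\ge c$.
(iv) $\E(\Delta X)=0$ and $\E\Delta>0$.
\end{assumption}

\begin{assumption}\label{a2}
The covariate $X$ and the functions $g_{0,j}$ are bounded.
\end{assumption}

\begin{assumption}\label{a3}
Almost surely, $\pr(\Delta=1\mid U)\ge c$.
\end{assumption}

\begin{assumption}\label{a4}
On $\{\Delta=1\}$, the pair $(Y,Z)$ has a subdensity that lies between $c$ and
$K$ on $[0,\tau]\times[0,1]^p$.
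\end{assumption}

\begin{assumption}\label{a5}
If the $j$th shape is convex or concave, $Z_{(j)}$ has a density between $c$
and $K$ on $[0,1]$.
\end{assumption}

We use three immediate consequences. The density of $Z$ lies between $c$ and
$K$, by Assumptions \ref{a3} and \ref{a4}. Next, $\pr(Y=\tau\mid U)\ge c$, so
$\Pi_t$ has a density between $c$ and $K$ with respect to the law of $U$ for
every $t\le\tau$. Finally, failures have intensity
$\one(Y\ge t)e^{R_0(U)}d\Lambda_0(t)$, so $\Pi_t$ is the conditional law of $U$
given $Y=t$ and $\Delta=1$.

Our first lemma is deterministic. It does not require $f$ to be small.

\begin{lemma}\label{lem-det}
For all bounded $f$ and $v$,
\[
|\dL(f;v)-S(v)+Q(f,v)|\le2\|v\|_\infty B(f),\qquad
Q(f,f)\le2(1+\|f\|_\infty)B(f).
\]
\end{lemma}

We study all points of the convex set
\[
\cH=\{\eta\in\R^d\times\cG:\ L_n(\eta)\ge L_n(\eta_0)-1/n\}
\]
simultaneously. Suppressing the dependence on $n$, let
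\[
b=(\log n)^2,\qquad r=n^{-1/(2+\rho)},\qquad
\varepsilon=b^2r,\qquad\delta=b^3r.
\]
In view of Remark~\ref{rem}, the analysis needs a truncation. Let $\mu_j$ be a
median of $g_j$ under Lebesgue measure on $[0,1]$, and put
\[
\bar g_j=\max\{-pb,\ \min(g_j-\mu_j,\,b)\},\qquad
\bar g(z)=\sum_j\bar g_j(z_{(j)}),\qquad
\bar f_\eta=R_{(\beta,\bar g)}-R_0 .
\]
The function $\bar g$ need not belong to $\cG$. The next lemma says that
truncation can change the score appreciably only by raising the likelihood.

\begin{lemma}\label{lem-trunc}
Under Assumptions \ref{a1}--\ref{a5}, with high probability,
\[
|\dL(f_\eta;v)-\dL(\bar f_\eta;v)|
\le2\{\cL(\bar f_\eta)-\cL(f_\eta)\}+Kb^2/n
\]
for all $\eta\in\cH$ with $\|\beta-\beta_0\|\le1$ and all $v$ with
$\|v\|_\infty\le1$.
\end{lemma}

Empirical process bounds are needed only for the linear form $S$ and the
bilinear form $Q$, both computed at the truth.

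\begin{lemma}\label{lem-ep}
Let Assumptions \ref{a1}--\ref{a5} hold and fix a bounded function $v$. With
high probability,
\[
|S(f)|+|Q(f,v)-Q_0(f,v)|+|Q(f,f)-Q_0(f,f)|\le\varepsilon(\|f\|_0+\varepsilon)
\]
for all $f=\bar f_\eta$ with $g\in\cG$ and $\|\beta-\beta_0\|\le1$.
\end{lemma}

The three lemmas combine into a quadratic inequality for $\|\bar f_\eta\|_0$,
which gives the rate.

\begin{prop}\label{prop-rate}
Under Assumptions \ref{a1}--\ref{a5}, with high probability,
\[
\|\bar f_\eta\|_0^2+Q(\bar f_\eta,\bar f_\eta)+B(\bar f_\eta)
+|\cL(\bar f_\eta)|+|\cL(f_\eta)|\le K\delta^2
\]
for all $\eta\in\cH$ with $\|\beta-\beta_0\|\le1$.
\end{prop}

\section{Asymptotic normality and efficiency}\label{sec-normal}

We first recall the information bound. Let $a^\star$ and
$h^\star(z)=\sum_jh_j^\star(z_{(j)})$ minimize
$\E\{\Delta\|X-a(Y)-\sum_jh_j(Z_{(j)})\|^2\}$ over square integrable
$\R^d$-valued functions, and put $V=X-h^\star(Z)$. The normal equations of this
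projection say that $a^\star(t)=\Pi_tV$ and that
\begin{equation}\label{orth}
Q_0(\phi,V)=\E\{\Delta\,\phi(Z)(V-\Pi_YV)\}=0
\quad\text{for every bounded additive }\phi .
\end{equation}
With $M(t)=\Delta\one(Y\le t)-\int_0^t\one(Y\ge s)e^{R_0(U)}d\Lambda_0(s)$,
define
\[
\ell^\star=\int_0^\tau(V-\Pi_tV)\,dM(t),\qquad
\cI=\E(\ell^\star\ell^{\star\top})=Q_0(V,V^\top).
\]
By Theorem 3.1 of \citet{Huang99}, these are the efficient score and the
efficient information for $\beta$ in model \eqref{model}. That result serves
only to identify $\cI^{-1}$ as the efficiency bound. The matrix $\cI$ is
written $I(\beta_0)$ by \citet{LLQ}, whose remaining assumptions are as follows.

\begin{assumption}\label{a6}
If the $j$th shape is monotone, both $h_j^\star$ and $g_{0,j}^{-1}$ are
Lipschitz. Thus $|g_{0,j}(z)-g_{0,j}(z')|\ge c|z-z'|$.
\end{assumption}

\begin{assumption}\label{a7}
If the $j$th shape is convex or concave, $h_j^\star$ is H\"older of some order
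$\bar p\in(\rho,2]$.
\end{assumption}

\begin{assumption}\label{a8}
If the $j$th shape is convex, so is $g_{0,j}(z)-cz^2$. If it is concave, so is
$g_{0,j}(z)+cz^2$.
\end{assumption}

As usual, order $\bar p>1$ means that the derivative is H\"older of order
$\bar p-1$. We use the smallest order among the components, and set $\bar p=2$
if all shapes are monotone. Under these assumptions $V$ is bounded, and the
score in directions near $V$ is almost linear in $\beta$ on all of $\cH$.

\begin{prop}\label{prop-lin}
Let Assumptions \ref{a1}--\ref{a8} hold and let $\cI$ be nonsingular. With high
probability, every $\eta\in\cH$ satisfies $\|\beta-\beta_0\|\le K\delta$,
$\cL(f_\eta)\le K\delta^2$ and, for all bounded $\R^d$-valued $v$,
\begin{equation}\label{lin}
\|\dL(f_\eta;v)-S(v)+\cI(\beta-\beta_0)\|\le K\delta(\delta+\|v-V\|_\infty).
\end{equation}
\end{prop}

Assumptions \ref{a6}--\ref{a8} have just one other role: they let $g_0$ move in
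a direction close to $h^\star$ without leaving $\cG$. Put
$\sigma=\delta^{\bar p/2}$. Since $\rho<\bar p\le2$,
\begin{equation}\label{sigma}
\delta\le\sigma\to0,\qquad
\delta\sigma=\delta^{(2+\bar p)/2}=o(n^{-1/2}).
\end{equation}

\begin{lemma}\label{lem-move}
Under Assumptions \ref{a6}--\ref{a8}, there are deterministic additive
functions $h_n$ and numbers $\kappa=c\delta/\sigma$ such that
$\|h_n-h^\star\|_\infty\le K\sigma$ and $g_0-\kappa u^\top h_n\in\cG$ for every
unit vector $u\in\R^d$.
\end{lemma}

We can now state Theorem 3 of \citet{LLQ}, together with the linear expansion
behind it.

\begin{theorem}\label{thm}
Let Assumptions \ref{a1}--\ref{a8} hold and let $\cI$ be nonsingular. Every
estimator satisfying \eqref{smple} obeys
\[
\sqrt n(\hat\beta-\beta_0)=\cI^{-1}\sqrt n\,\Pn\ell^\star+o_p(1)
\ \overset{d}{\longrightarrow}\ N(0,\cI^{-1}).
\]
In particular, $\hat\beta$ is regular and semiparametrically efficient.
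\end{theorem}

For an exact maximizer, the central step takes one line. Let $V_n=X-h_n(Z)$.
The derivative of $L_n$ at $\hat\eta$ towards the feasible point
$(\beta_0+\kappa u,\,g_0-\kappa u^\top h_n)$ is nonpositive. Together with
concavity, this gives
\[
\kappa\,u^\top\dL(f_{\hat\eta};V_n)\le\dL(f_{\hat\eta};f_{\hat\eta})
\le\cL(f_{\hat\eta})\le K\delta^2 .
\]
Since $u$ is arbitrary, $\|\dL(f_{\hat\eta};V_n)\|\le K\delta\sigma$, and
\eqref{lin} yields $\cI(\hat\beta-\beta_0)=S(V_n)+o_p(n^{-1/2})$.
Section~\ref{pf-thm} gives the argument for approximate maximizers.

\section{Concluding remarks}\label{sec-con}

The proof uses three properties of the shape constraints: they define a convex
set, their level sets are unions of at most two intervals, and their truncated
members have small bracketing entropy. It uses no characterization of the
maximizer. The condition $\bar p>\rho$ enters only through \eqref{sigma}, where
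it absorbs all logarithmic factors.

We have not reproved the other results of \citet{LLQ}.
Proposition~\ref{prop-rate} concerns a truncated fit and loses a power of
$\log n$, so it does not replace their rate statements for $\hat g$ and the
baseline hazard. Variance estimation is not considered here.

\appendix
\renewcommand{\thesection}{S}
\section{Supplementary material: proofs}

\subsection{Proof of Lemma \ref{lem-det}}

Fix a failure time $t$. Put $w=f-\log\pi_te^f$ and $\chi(x)=e^x-1-x\ge0$. Since
$\pi_te^w=1$, we have $\pi_t\chi(w)=\log\pi_te^f-\pi_tf$, which is the
contribution of this failure to $nB(f)$. With $v^\circ=v-\pi_tv$,
\[
\pi_t^fv-\pi_tv=\pi_t(v^\circ e^w)=\cov_{\pi_t}(f,v)+\pi_t\{v^\circ\chi(w)\}.
\]
The last term is at most $2\|v\|_\infty\pi_t\chi(w)$ in absolute value. Summing
over failures gives the first claim.

For the second, note that $x^2\le(2+|x|)\chi(x)$. This is clear for $x\ge0$.
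For $x=-y<0$ it reduces to $(2+y)e^{-y}\ge2-y$, the tangent inequality at zero
for a function convex on $[0,\infty)$. As $|w|\le2\|f\|_\infty$, we get
$\cov_{\pi_t}(f,f)\le\pi_tw^2\le2(1+\|f\|_\infty)\pi_t\chi(w)$. Sum over
failures again. \qed

\subsection{Proof of Lemma \ref{lem-trunc}}

Call subject $i$ a \emph{survivor} if $Y_i=\tau$. Survivors belong to every
risk set. For a product of intervals $A\subset[0,1]^p$ with volume $|A|$, let
$N(A)$ count either the failures or the survivors with $Z_i\in A$. With high
probability, both counts satisfy
\begin{equation}\label{count}
cn|A|-b\le N(A)\le Kn|A|+b\qquad\text{for all }A.
\end{equation}
Indeed, $N(A)$ is binomial with a mean $\nu\in[cn|A|,Kn|A|]$, and
$\E e^{N(A)}\le e^{2\nu}$, $\E e^{-N(A)}\le e^{-\nu/2}$. So $N(A)$ falls outside
$[\nu/2-b/2,\,2\nu+b/2]$ with probability at most $2e^{-b/2}$. Take a union
bound over the $O(n^{2p})$ rectangles with corners in $n^{-1}\mathbb Z^p$.
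Rounding any other rectangle inwards or outwards changes $n|A|$ by at most
$2p$. The rest of the proof is deterministic, given \eqref{count}.

\emph{Step 1: few failures are truncated from above.}
We may assume that all medians $\mu_j$ are zero. Every upper or lower level set
of $g_j$ is a union of at most two intervals. Hence there are intervals $J_j^+$
and $J_j^-$, of length at least $1/4$, on which $g_j\ge0$ and $g_j\le0$
respectively.

Let $G$ be the largest value of $g(Z_i)$ among survivors. Every failure
contributes a nonnegative amount to $-nL_n(\eta)$. At least $cn$ failures lie
in $\prod_jJ_j^-$, and each of these contributes at least $G-K$. On the other
hand, $\eta\in\cH$ gives $-nL_n(\eta)\le1-nL_n(\eta_0)\le n(\log n+K)$.
Therefore $G\le K\log n<b$.

If $g_j>b$ on an interval $J$, the rectangle with $j$th side $J$ and other
sides $J_l^+$ thus contains no survivor. By \eqref{count}, $|J|\le Kb/n$. By
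\eqref{count} again, at most $Kb$ failures have $g_j(Z_{(j)})>b$ for some $j$.
Call these failures \emph{exceptional}.

\emph{Step 2: comparison of the weights.}
Fix a failure $m$. On its risk set, put $w_i=e^{\beta^\top X_i+g(Z_i)}$ and
$\bar w_i=e^{\beta^\top X_i+\bar g(Z_i)}$. Let $W$, $\bar W$ and $W^\circ$ be
the sums of $w_i$, $\bar w_i$ and $\min(w_i,\bar w_i)$. A survivor in
$\prod_jJ_j^+$ shows that $W^\circ\ge c$. If $\bar w_i>w_i$, some component has
been truncated from below, so $\bar g(Z_i)\le-pb+(p-1)b=-b$. Hence
$\log(\bar W/W^\circ)\le Kne^{-b}\le1/n$. The total variation distance $D_m$
between $(w_i/W)$ and $(\bar w_i/\bar W)$ therefore satisfies
\[
D_m\le1-\frac{W^\circ}{\max(W,\bar W)}
\le\log\frac W{W^\circ}+\log\frac{\bar W}{W^\circ}
\le\log\frac W{\bar W}+\frac2n .
\]

Failure $m$ contributes $\gamma_m=\log(\bar w_m/\bar W)-\log(w_m/W)$ to
$n\{\cL(\bar f_\eta)-\cL(f_\eta)\}$. If $m$ is not exceptional, then
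$\bar w_m\ge w_m$, so $\gamma_m\ge D_m-2/n$. If $m$ is exceptional, we still
have $\gamma_m\ge\log(\bar w_m/\bar W)\ge D_m-Kb$, because $|\bar g|\le Kb$ and
$D_m\le1$. Summing over failures,
\[
\sum_mD_m\le n\{\cL(\bar f_\eta)-\cL(f_\eta)\}+Kb^2 .
\]
Finally, $|\dL(f_\eta;v)-\dL(\bar f_\eta;v)|\le(2/n)\sum_mD_m$ when
$\|v\|_\infty\le1$. \qed

\subsection{Proof of Lemma \ref{lem-ep}}\label{pf-ep}

Write $H(x)$ for the logarithm of the $L_2$ bracketing number of a class at
size $x$, and $\|\cdot\|_2$ for the $L_2(P)$ norm. Expectations of suprema are
outer expectations. We use three published facts.
\begin{itemize}
\item[(a)] Monotone functions with values in $[-1,1]$ have $H(x)\le K/x$ under
any probability measure \citep[Theorem 2.7.5]{vdVW}.
\item[(b)] Convex functions with values in $[-1,1]$ on an interval of length at
most one have $H(x)\le Kx^{-1/2}$ under Lebesgue measure
\citep[Theorem 1.1(ii)]{GW}.
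\item[(c)] If all members $\phi$ of a class satisfy $\|\phi\|_\infty\le1$ and
$\|\phi\|_2<x$, then
$\E\sup_\phi\sqrt n\,|(\Pn-P)\phi|\le KJ\{1+J/(x^2\sqrt n)\}$, where
$J=\int_0^x\{1+H(y)\}^{1/2}dy$ \citep[Lemma 3.4.2]{vdVW}.
\end{itemize}

Call a class \emph{small} if it is uniformly bounded and $H(x)\le Kx^{-\rho}$
in $L_2(P)$ for $x\le1$. Since $n^{-1/2}=r^{1+\rho/2}$, fact (c) bounds the
expected supremum of $|(\Pn-P)\phi|$ over its members with $\|\phi\|_2<2^kr$ by
$K2^{k(1-\rho/2)}r^2$, for $k\ge0$. Summing over dyadic shells, as in
\citet[Chapter 5]{vdG00}, gives for every small class
\begin{equation}\label{mod}
\sup_\phi\frac{|(\Pn-P)\phi|}{r(\|\phi\|_2+r)}=O_p(1).
\end{equation}

Single bounded functions, bounded sets of constants, and
$\{\one(Y\ge t):t\le\tau\}$ are small. Smallness is preserved by finite unions,
sums and products. It is also preserved by $\phi\mapsto\Delta\Pi_Y\phi$, which
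is order preserving and an $L_2(P)$ contraction.

The functions $\bar g_j/b$ take values in $[-p,1]$ and lie in a small class
that does not depend on $n$. For a monotone shape this is (a). Otherwise
$\bar g_j/b$ is convex or concave on each of at most five intervals that
partition $[0,1]$. Divide $[0,1]$ into $\lceil x^{-2}\rceil$ equal cells. Use
the bracket $[-p,1]$ on the at most four cells containing a breakpoint, and use
(b) on the intervals that remain. There are $O(x^{-8})$ choices of cells, and
the brackets have size $O(x)$ because $Z$ has a bounded density. So the entropy
is $O(x^{-1/2})$.

Consequently one small class $\mathcal F$ of functions of $U$, independent of
$n$, contains $v$ and $(f-Pf)/b$ for all $f$ in the lemma. Write $\approx$ for
equality up to $O_p(1)\,r(\|\phi\|_2+r)$, uniformly in
$\phi,\xi\in\mathcal F$ and $t\le\tau$. We have $|\Pi_t\phi|\le K\|\phi\|_2$
and
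\[
\pi_t\phi-\Pi_t\phi
=\frac{(\Pn-P)\{\one(Y\ge t)e^{R_0}(\phi-\Pi_t\phi)\}}
{\Pn\{\one(Y\ge t)e^{R_0}\}},
\]
where the denominator exceeds $c$ for all $t$ with high probability. By
\eqref{mod}, $\pi_t\phi\approx\Pi_t\phi$. Likewise
$\pi_t(\phi\xi)\approx\Pi_t(\phi\xi)$ and $\pi_t\xi-\Pi_t\xi=O_p(r)$, whence
$\cov_{\pi_t}(\phi,\xi)\approx\cov_{\Pi_t}(\phi,\xi)$.

The functions $\Delta(\phi-\Pi_Y\phi)$ and $\Delta\,\cov_{\Pi_Y}(\phi,\xi)$
form small classes. Their norms are at most $K\|\phi\|_2$, and their means are
$0$ and $Q_0(\phi,\xi)$. A second use of \eqref{mod} gives
\[
S(\phi)\approx\Pn\Delta(\phi-\Pi_Y\phi)\approx0,\qquad
Q(\phi,\xi)\approx\Pn\Delta\,\cov_{\Pi_Y}(\phi,\xi)\approx Q_0(\phi,\xi).
\]
Take $\phi=(f-Pf)/b$ and $\xi\in\{v,\phi\}$. The forms $S$, $Q$ and $Q_0$
ignore additive constants, and $\|f-Pf\|_2\le K\|f\|_0$ because $\Pi_t$ has
density at least $c$ with respect to the law of $U$. The left side in the lemma
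is therefore at most $O_p(1)\,br(\|f\|_0+br)$. Since $\varepsilon=b^2r$ and
$b\to\infty$, the claim follows. \qed

\subsection{Proof of Proposition \ref{prop-rate}}

Put $f=\bar f_\eta$ and $x=\|f\|_0$. Lemma~\ref{lem-trunc} with $v=0$ gives
\begin{equation}\label{sand}
-1/n\le\cL(f_\eta)\le\cL(f)+Kb^2/n\le S(f)+Kb^2/n .
\end{equation}
As $b^2/n=o(\varepsilon^2)$, Lemma~\ref{lem-ep} yields
$B(f)=S(f)-\cL(f)\le\varepsilon(x+2\varepsilon)$. Since
$\|f\|_\infty\le Kb$, Lemmas \ref{lem-ep} and \ref{lem-det} then give
\[
x^2-\varepsilon(x+\varepsilon)\le Q(f,f)\le KbB(f)
\le Kb\varepsilon(x+2\varepsilon).
\]
Hence $x\le Kb\varepsilon=K\delta$. It follows that $Q(f,f)$, $B(f)$ and
$|S(f)|$ are at most $K\delta^2$, and \eqref{sand} bounds the two likelihood
terms. \qed

\subsection{Proof of Proposition \ref{prop-lin}}

First let $\eta\in\cH$ have $\|\beta-\beta_0\|\le1$, and put $f=\bar f_\eta$.
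This function is $(\beta-\beta_0)^\top V$ plus a bounded additive function of
$Z$. By \eqref{orth},
\[
Q_0(f,V)=\cI(\beta-\beta_0).
\]
The Cauchy--Schwarz inequality and Proposition~\ref{prop-rate} give
$\|\beta-\beta_0\|\le K\|f\|_0\le K\delta<1$. So $\cH$ has no point with
$\|\beta-\beta_0\|=1$. Being convex and containing $\eta_0$, it has none with
$\|\beta-\beta_0\|>1$ either. Proposition~\ref{prop-rate} thus applies to all
of $\cH$, which proves the first two claims.

With the bounds of that proposition, Lemmas \ref{lem-trunc} and \ref{lem-det}
give
\[
\|\dL(f_\eta;v)-S(v)+Q(f,v)\|\le K\delta^2\|v\|_\infty
\le K\delta^2(1+\|v-V\|_\infty).
\]
By Cauchy--Schwarz, $\|Q(f,v-V)\|\le K\delta\|v-V\|_\infty$.
Lemma~\ref{lem-ep}, applied to the coordinates of $V$, gives
$\|Q(f,V)-\cI(\beta-\beta_0)\|\le K\delta^2$. Adding the three bounds proves
\eqref{lin}. \qed

\subsection{Proof of Lemma \ref{lem-move}}

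For a monotone shape take $h_{n,j}=h_j^\star$. By \eqref{sigma}, $\kappa$ is at
most the constant $c$ in its definition. If that constant is small,
Assumption~\ref{a6} shows that $g_{0,j}-\kappa u^\top h_{n,j}$ keeps its shape.

For a convex or concave shape, extend $h_j^\star$ to $\R$ by constants if
$\bar p\le1$, and by its tangent lines otherwise. This preserves the H\"older
condition. Let $\omega$ be a smooth even density supported in $[-1,1]$, and put
\[
h_{n,j}(z)=\int h_j^\star(z-\sqrt\delta\,y)\,\omega(y)\,dy,
\quad\text{so that}\quad
h_{n,j}''(z)=\frac1\delta\int h_j^\star(z-\sqrt\delta\,y)\,\omega''(y)\,dy .
\]
For $|y|\le1$, the difference $h_j^\star(z-\sqrt\delta\,y)-h_j^\star(z)$ is
within $K\sigma$ of a linear function of $y$. Since
$\int y\omega=\int\omega''=\int y\omega''=0$, we obtain
$\|h_{n,j}-h_j^\star\|_\infty\le K\sigma$ and
$\|h_{n,j}''\|_\infty\le K\sigma/\delta$. By Assumption~\ref{a8},
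$g_{0,j}-\kappa u^\top h_{n,j}$ keeps its shape when $\kappa=c\delta/\sigma$
with $c$ small. \qed

\subsection{Proof of Theorem \ref{thm}}\label{pf-thm}

Let $\zeta=\sup L_n-L_n(\hat\eta)+n^{-2}$, so that $0<\zeta=o_p(1/n)$. Work on
the event where $\zeta\le1/n$ and the conclusions of
Proposition~\ref{prop-lin} hold. Then $\hat\eta\in\cH$. For a unit vector $u$
and $s\in[0,1]$, put
\[
\eta(s)=(1-s)\hat\eta+s(\beta_0+\kappa u,\ g_0-\kappa u^\top h_n),\qquad
\psi(s)=L_n\{\eta(s)\}-L_n(\hat\eta).
\]
By Lemma~\ref{lem-move} this segment lies in $\R^d\times\cG$, so
$\psi\le\zeta$.

As in the variational principle of \citet{Ekeland}, let $s$ maximize
$\psi(s)-\kappa\sqrt\zeta\,s$ over $[0,1]$. Comparison with the value at zero
gives $\psi(s)\ge0$ and $s\le\sqrt\zeta/\kappa$. Thus $\eta(s)\in\cH$. Also
$s<1$, because $\kappa\ge c\delta$ and $\sqrt n\,\delta\to\infty$. Therefore
$\psi'(s)\le\kappa\sqrt\zeta$. With $f=f_{\eta(s)}$ and $V_n=X-h_n(Z)$, this
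yields
\[
\kappa\,u^\top\dL(f;V_n)-\dL(f;f)=(1-s)\psi'(s)\le\kappa\sqrt\zeta .
\]
Concavity and $\cL(0)=0$ give $\dL(f;f)\le\cL(f)\le K\delta^2$. Hence
$u^\top\dL(f;V_n)\le\sqrt\zeta+K\delta\sigma$.

The Euclidean part of $\eta(s)$ differs from $\hat\beta$ by at most
$s(\kappa+K\delta)\le K\sqrt\zeta$, and $\|V_n-V\|_\infty\le K\sigma$. Applying
\eqref{lin} at $\eta(s)$, we get
\[
u^\top\{S(V_n)-\cI(\hat\beta-\beta_0)\}\le K(\sqrt\zeta+\delta\sigma).
\]
This holds for all unit vectors $u$ on the same event. By \eqref{sigma},
\begin{equation}\label{final}
\cI(\hat\beta-\beta_0)=S(V_n)+o_p(n^{-1/2}).
\end{equation}

What remains is the usual martingale calculation for the Cox score \citep{AG}.
The compensator terms cancel by the definition of $\pi_t$, so
$S(V_n)=\Pn\int_0^\tau(V_n-\pi_tV_n)\,dM(t)$. Thus $S(V_n)-\Pn\ell^\star$ is an
average of integrals of bounded predictable processes with respect to the
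orthogonal martingales $M_i$, and
\[
n\,\E\|S(V_n)-\Pn\ell^\star\|^2
\le K\int_0^\tau\big(\sigma^2+\E\|\pi_tV-\Pi_tV\|^2\big)\,d\Lambda_0(t).
\]
The right side tends to zero by the law of large numbers and bounded
convergence. With \eqref{final} this proves the expansion, and the central
limit theorem gives the normal limit. An asymptotically linear estimator with
the efficient influence function $\cI^{-1}\ell^\star$ is regular and efficient
\citep[Lemma 25.23]{vdV}. \qed

\end{document}
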